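# How many eigenvalues of a flipped blurring matrix are non-real?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping a blurring matrix with reflective or anti-reflective boundary conditions gives a matrix that is in general nonsymmetric, although its limiting eigenvalue distribution lives on the real line. We ask how many of its eigenvalues are non-real. For signals of length $n$ and a finitely supported point spread function (PSF) satisfying an explicit genericity condition, we prove that this number is either bounded or asymptotic to $cn$ with $0<c<1$. A simple test on the support and on the generating function decides which case occurs, and $c$ is given by an integral formula. In dimension $d\ge2$ we prove a lower bound of order $n^d$ on average over the PSF. In particular, for a uniformly random nonnegative normalized PSF of fixed odd width at least five, the expected proportion of non-real eigenvalues has a positive lower limit. We close with examples and open problems.

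**Keywords:** image deblurring, flipped matrices, boundary conditions, non-real eigenvalues, eigenvalue distributions. 15A18, 15B05, 65F22, 94A08.

## 1. Introduction

Reversing the order of the rows of a real Toeplitz matrix makes it symmetric. Pestana and Wathen [16] used this fact to apply MINRES to nonsymmetric systems, and the eigenvalue distribution of the flipped matrices was studied in [7, 14]. The technique was brought to image deblurring in [5]. There the accurate boundary conditions (BCs) are the reflective [15] and anti-reflective [17] ones, and for these the flipped matrix is no longer symmetric.

Ferrari, Furci and Serra-Capizzano [8] proved that its eigenvalues are still distributed as $\pm|f|$, where $f$ is the generating function of the PSF. To assess the remaining asymmetry, they counted the non-real eigenvalues numerically. For a $64\times64$ image with reflective BCs they report 1939 before flipping and 1289 afterwards. This raises the question studied here: *does the proportion of non-real eigenvalues of the flipped matrix tend to zero as the size grows?*

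Distribution theorems such as [1, 8, 9] cannot decide this, since they do not distinguish a real eigenvalue from one at distance $1/n$ from the real line. The same is true of results on limiting spectra and outliers, such as [11]. We show that the answer is in general negative.

For signals we give a complete answer for all finitely supported PSFs outside an explicit algebraic set (Theorem 2). The proportion has a limit in $(0,1)$ when both of the following hold:

- the PSF extends to both sides of its centre;
- the arc $f(e^{\iota\theta})$, $0<\theta<\pi$, attains a common interval of moduli in the upper and in the lower half-plane.

Otherwise the number of non-real eigenvalues is bounded. For example, a uniform motion blur has a bounded number of them if its centre is the midpoint or an endpoint of its support, and a positive proportion for every other position in the support.

For images we prove that a positive proportion survives arbitrary small perturbations of such a PSF, with no separability or symmetry, on average over one real parameter (Theorem 3). The statement on random PSFs follows. We do not obtain a bound for a prescribed nonseparable PSF.

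The closest earlier works that we know concern other operators. Li, Wang, Song and Wang [13] argue that a non-Hermitian boundary term in an open Hermitian chain can make bulk eigenvalues complex only at energies carrying several waves, and they compute the proportion numerically. In our problem the presence of several waves is not sufficient. Elton, Levitin and Polterovich [6] find the density of real eigenvalues of a Dirac pencil by counting the zeros of a trigonometric sum with two frequencies.

Several of our tools are borrowed. They are determinant formulas in terms of the roots of the symbol [18] (see [3] for Toeplitz-plus-Hankel matrices), averaging over a torus of phases [2], definitizing polynomials [12], and Herman's subharmonicity argument [10].

Section 2 fixes the notation. Section 3 reduces both BCs to a small reflection matrix. Sections 4 and 5 contain the results for signals and for images. Examples are in Section 6, and Section 7 lists open problems.

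## 2. Notation and preliminaries

We write $\iota^2=-1$, $\mathbb T$ for the unit circle, and $\|\cdot\|$ for the spectral norm. The integers $m,d\ge1$ are fixed and $n>8m$. Eigenvalues are counted with algebraic multiplicity.

### 2.1. Blurring matrices

A PSF is a real array $h=(h_k)$, $k\in\{-m,\dots,m\}^d$. Complex arrays appear only as a tool. The blurring matrix acts by
$$(A_n^{BC}(h)y)_i=\sum_k h_ky_{i-k},\qquad i\in\{1,\dots,n\}^d,$$
where $y$ is extended in each coordinate by one of these rules:

- periodic (per): $y_{j+n}=y_j$;
- reflective (R): $y_{1-j}=y_j$ and $y_{n+j}=y_{n+1-j}$;
- anti-reflective (AR): $y_{1-j}=2y_1-y_{1+j}$ and $y_{n+j}=2y_n-y_{n-j}$.

The flip $Y$ reverses every coordinate. We put
$$B_n=YA_n^{R}(h),\qquad C_n=YA_n^{\rm per}(h),$$
and denote by $N_n(h)$ the number of non-real eigenvalues of $B_n$. The corresponding number for $YA_n^{AR}(h)$ is $N_n^{AR}(h)$.

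The generating function is $f(z)=\sum_kh_kz^{-k}$, and we set $\Phi_h(z)=f(z)f(z^{-1})$. With $\check h_k=h_{-k}$ we have $YA_n^{BC}(h)Y=A_n^{BC}(\check h)$. Hence $C_n^2$ is the multilevel circulant with eigenvalues $\Phi_h(z)$, where $z_1^n=\dots=z_d^n=1$.

### 2.2. One-dimensional PSFs

For $d=1$ there are real polynomials $s,g,P$ in $x=z+z^{-1}$, of degrees at most $m$, $m-1$, $2m$, such that
$$f(z)=s(x)+(z-z^{-1})g(x),\qquad \Phi_h(z)=P(x).$$
In particular $\operatorname{Im}f(e^{\iota\theta})=2\sin\theta\,g(2\cos\theta)$.

**Definition 1.** Let $d=1$.

1. The PSF is *two-sided* if it has nonzero entries of both positive and negative index, and *one-sided* otherwise. In the two-sided case, $p$ and $-q$ denote the largest and the smallest such index, and $M=p+q=\deg P$.
2. The PSF is *overlapping* if the two sets
$$\{|f(e^{\iota\theta})|:\ 0<\theta<\pi,\ \pm\operatorname{Im}f(e^{\iota\theta})>0\}$$
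have a nonempty open interval in common.
3. A two-sided PSF is *generic* if $f(1)\ne0$ and all zeros of $(x+2)(P(x)-P(2))$ are simple.

For given $p$ and $q$, the non-generic PSFs lie in an algebraic set, which is proper by Example 1.

### 2.3. Spectral tools

**Theorem 1** ([8, Theorem 4, Item f)], for finitely supported PSFs). *For every PSF and every continuous function $\chi$ on $\mathbb C$,*
$$\lim_{n\to\infty}\frac1{n^d}\sum_j\chi(\lambda_j(B_n))=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\chi(|f(e^{\iota\theta})|)+\chi(-|f(e^{\iota\theta})|)}2\,d\theta .$$

No condition on the support of $\chi$ is needed, because $\|B_n\|$ is bounded. We also use the following inequalities for decreasingly ordered singular values [4]:
$$\sigma_{i+j-1}(X+Z)\le\sigma_i(X)+\sigma_j(Z),\quad \sigma_{i+j-1}(XZ)\le\sigma_i(X)\sigma_j(Z),\quad |\det(I+Z)|\le\prod_j(1+\sigma_j(Z)).\tag{1}$$

## 3. Reflective and anti-reflective boundary conditions

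We first note that it suffices to treat reflective BCs.

**Lemma 1.** *We have $0\le N_{n+1}^{AR}(h)-N_n(h)\le(n+1)^d-n^d$. For $d=1$ the two counts are equal.*

**Proof:** Let $D$ be the $n\times(n+1)$ forward difference matrix. The differences of an anti-reflected signal form a reflected signal, and $DY=-YD$. Thus
$$D^{\otimes d}\,YA_{n+1}^{AR}=(-1)^dB_n\,D^{\otimes d}.$$
Since $D^{\otimes d}$ is onto, the characteristic polynomial of $(-1)^dB_n$ divides that of $YA_{n+1}^{AR}$. For $d=1$ the quotient is real and linear. $\bullet$

### 3.1. The characteristic polynomial

In the rest of this section $d=1$ and $h$ is two-sided. We call $\lambda\in\mathbb C$ *regular* if $\lambda\ne0$ and the roots $x_1,\dots,x_M$ of $P(x)=\lambda^2$ are distinct and different from $\pm2$. Only finitely many values are not regular. Choose $z_l$ with $z_l+z_l^{-1}=x_l$, locally analytically, and put $f_l=f(z_l)$.

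Identify $\mathbb C^M$ with the pairs of polynomials $(a,b)$ with $\deg a<p$ and $\deg b<q$. Define two $M\times M$ matrices by
$$\mathcal M_0(a,b)=\big(\lambda a(x_l)+f_lb(x_l)\big)_l,\qquad \mathcal M_1(a,b)=\big(f_la(x_l)+\lambda b(x_l)\big)_l,$$
and set $F(\lambda;w)=\det(\mathcal M_0-\operatorname{diag}(w)\mathcal M_1)$ for $w\in\mathbb C^M$.

**Lemma 2.** *At regular values,*
$$\det(\lambda I-B_n)=u_n\,F(\lambda;z_1^n,\dots,z_M^n),\qquad \det(\lambda I-C_n)=u_n\,\kappa\prod_{l=1}^M(1-z_l^n).$$
*Here $u_n$ and $\kappa$ are zero-free analytic functions of $\lambda$ and of the complex entries $h_{-q},\dots,h_p$, and $\kappa$ does not depend on $n$.*

**Proof:** For $y=(y_j)_{j=1-p}^{n+q}$ let $(Ly)_i=\sum_kh_ky_{i-k}-\lambda y_{n+1-i}$, $1\le i\le n$. We claim that $L$ is onto. Suppose $\eta^TL=0$ and put $\hat\eta(z)=\sum\eta_iz^i$. Testing with $y_j=z^j$ gives $f(z)\hat\eta(z)=\lambda z^{n+1}\hat\eta(1/z)$. Multiplying by the same identity at $1/z$ gives $(P(x)-\lambda^2)\hat\eta(z)\hat\eta(1/z)=0$, so $\eta=0$.

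Thus $\ker L$ has dimension $M$. It contains the vectors
$$y^{(l)}_j=\lambda z_l^j+f_lz_l^{n+1-j},\qquad l=1,\dots,M,$$
which are independent because the $2M$ numbers $z_l^{\pm1}$ are distinct. Let $\Xi$ be the matrix with these columns.

Write the reflective or periodic BCs as $\Gamma y=0$, where each of the $M$ rows is an exterior entry minus its prescribed value. Eliminating the exterior entries gives $\det\binom L\Gamma=\pm\det(\lambda I-YA_n^{BC})$, with a sign independent of the BCs. Let $L^-$ be a locally analytic right inverse of $L$. Multiplication by the invertible matrix $(L^-\ \ \Xi)$ makes $\binom L\Gamma$ block triangular. Hence
$$\det(\lambda I-YA_n^{BC})=\pm\det(\Gamma\Xi)/\det(L^-\ \ \Xi).$$

For $y=y^{(l)}$ and $z=z_l$ we compute
$$\begin{aligned}
y_{1-j}-y_j&=(\lambda-f_lz^n)(z^{1-j}-z^j),\\
y_{n+j}-y_{n+1-j}&=(f_l-\lambda z^n)(z^{1-j}-z^j),\\
y_j-y_{j+n}&=(1-z^n)(\lambda z^j-f_lz^{1-j}).
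\end{aligned}$$
The quotient $(z^{1-j}-z^j)/(1-z)$ is a monic polynomial of degree $j-1$ in $x$. So for reflective BCs, $\det(\Gamma\Xi)=F(\lambda;z_1^n,\dots,z_M^n)\prod_l(1-z_l)$. For periodic BCs, $\det(\Gamma\Xi)$ is $\prod_l(1-z_l^n)$ times an analytic function independent of $n$. This proves both formulas.

If $\kappa$ vanished at some point, then $\lambda^2$ would be an eigenvalue of $C_n^2$ for every $n$. For every $n$ some $z_l^n$ would then equal $1$. This fails for large primes $n$, since $z_l\neq1$. $\bullet$

### 3.2. The reflection matrix

For $j\ne l$, let $\mathcal D_{jl}$ be the minor of $\mathcal M_0$ obtained by deleting rows $j,l$ and restricting to $\deg a<p-1$, $\deg b<q-1$.

**Lemma 3.** *Let $h$ be generic and $g\not\equiv0$. On any disc of regular values:*

a) *the functions $z_l'(\lambda)/z_l(\lambda)$ are linearly independent;*

b) *neither $\det\mathcal M_0$ nor any $\mathcal D_{jl}$ vanishes identically.*

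**Proof:** For each $l$ we construct a loop of regular values along which $z_l$ is continued to $1/z_l$, while the other $z_j$ return to themselves. Move $x_l$ to a point near $2$, avoiding the finitely many $x$ for which $P(x)$ is the square of a non-regular value. Then $\lambda=\sqrt{P(x_l)}$ moves to a point near $\lambda_*=\pm f(1)\neq0$. By genericity, all roots are analytic at $\lambda_*$, the function $x_l-2$ has a simple zero there, and no other root equals $\pm2$. Going once around $\lambda_*$ and returning along the same path gives the loop.

For Item a), continue a relation $\sum c_jz_j'/z_j=0$ along this loop and subtract. We get $2c_lz_l'/z_l=0$, so $c_l=0$.

For Item b), fix $\lambda$ with all $g(x_l)\ne0$, so that $f(z_l)\ne f(1/z_l)$. Regard the determinant as a polynomial in independent variables $f_l$. It has degree at most one in each of them. It is nonzero, because its coefficients in the Laplace expansion are, up to sign, a power of $\lambda$ times two Vandermonde determinants. So it does not vanish for all the choices $f_l\in\{f(z_l),f(1/z_l)\}$. Each of these choices is reached by analytic continuation. $\bullet$

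Keep the assumptions of Lemma 3 and let $\lambda$ be real and regular. Number the roots so that $x_1,\dots,x_r$ are those in $(-2,2)$. We call $l\le r$ a *channel*, *positive* or *negative* according to the sign of $g(x_l)$. For $l\le r$ take $z_l=e^{\iota\theta_l}$, with the sign of $\theta_l\in(-\pi,\pi)$ chosen so that
$$v_l:=\theta_l'(\lambda)=-\frac{\lambda}{P'(x_l)\sin\theta_l}>0 .$$
For $l>r$ take $|z_l|<1$.

We call $\lambda$ *good* if $\det\mathcal M_0$, all $\mathcal D_{jl}$ and all $g(x_l)$ are nonzero. These are nonzero algebraic functions on each interval of regular values, so all but finitely many real numbers are good. For good $\lambda$, the *reflection matrix* $S=S(\lambda)$ is the leading $r\times r$ block of $\mathcal M_1\mathcal M_0^{-1}$. Then
$$F(\lambda;w_1,\dots,w_r,0,\dots,0)=\det\mathcal M_0\cdot\det(I-\operatorname{diag}(w_1,\dots,w_r)S).\tag{2}$$

**Lemma 4.** *Let $\lambda$ be good and $J=\operatorname{diag}(v_l/g(x_l))_{l\le r}$. Then $S^*JS=J$, and $S_{jl}\ne0$ for all $j\ne l$.*

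**Proof:** For $u\in\mathbb C^r$ let $(a,b)=\mathcal M_0^{-1}(u,0)$, and let $a^\#,b^\#$ be the polynomials with conjugated coefficients. The set $\{(x_l,f_l):l>r\}$ is invariant under conjugation. So both pairs satisfy $\lambda a(x_l)+f_lb(x_l)=0$ for $l>r$, and $a^\#b-ab^\#$ vanishes at these $x_l$. This polynomial has degree at most $M-2$, so the residues of $(a^\#b-ab^\#)/(P-\lambda^2)$ add up to zero:
$$\sum_{l\le r}\frac{\operatorname{Im}\big(\overline{a(x_l)}\,b(x_l)\big)}{P'(x_l)}=0 .$$
For $l\le r$ we have $|f_l|=|\lambda|$, whence
$$|u_l|^2-|(Su)_l|^2=-4\lambda\operatorname{Im}f_l\;\operatorname{Im}\big(\overline{a(x_l)}\,b(x_l)\big).$$
Since $-4\lambda J_{ll}\operatorname{Im}f_l=8\lambda^2/P'(x_l)$, we obtain $u^*Ju=(Su)^*J(Su)$.

Suppose $S_{jl}=0$ with $j\ne l$, and let $u$ be the $l$-th coordinate vector. Then $u_j=(Su)_j=0$. As $f_j$ is not real, this forces $a(x_j)=b(x_j)=0$. Dividing $(a,b)$ by $x-x_j$ shows that $\mathcal D_{jl}=0$, a contradiction. $\bullet$

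For $\varphi\in(\mathbb R/2\pi\mathbb Z)^r$ put
$$W=\operatorname{diag}(e^{\iota\varphi_l})S,\qquad E_\lambda(\varphi)=\det(I-W).$$
From $W^*JW=J$ we get $|\det W|=1$ and
$$\overline{E_\lambda}=\det(I-W^{-1})=(-1)^rE_\lambda/\det W .\tag{3}$$
So $E_\lambda$ is locally a real function times a smooth unimodular factor. Therefore
$$\Sigma_\lambda=\{\varphi:\ E_\lambda(\varphi)=0,\ \nabla E_\lambda(\varphi)\ne0\}$$
is a smooth hypersurface. We denote its unit normal by $\nu$ and its surface measure by $d\sigma$.

## 4. Main results: signals

**Theorem 2.** *Let $d=1$.*

a) *If $h$ is one-sided, then $N_n(h)\le m$.*

b) *If $h$ is two-sided and not overlapping, then $N_n(h)\le8m^2$.*

c) *If $h$ is two-sided, overlapping and generic, then $N_n(h)/n$ converges to*
$$c(h)=\int_{\mathbb R}\frac{2}{(2\pi)^r}\int_{\Sigma_\lambda}\min\Big\{\sum_{l\ \rm positive}v_l|\nu_l|,\ \sum_{l\ \rm negative}v_l|\nu_l|\Big\}\,d\sigma\,d\lambda ,\tag{4}$$
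*where $r=r(\lambda)$ and the integrand is zero when $r=0$.*

d) *Under the assumptions of Item c), $0<c(h)<1$.*

*The same statements hold for $N_{n+1}^{AR}(h)$.*

**Proof:** The last assertion follows from Lemma 1.

**Item a).** Replacing $h$ by $\check h$ conjugates $B_n$ by $Y$, so we may assume $h_k=0$ for $k<0$. Then only the left BC is used, and $y_j=\cos((j-\frac12)\theta)$ satisfies it. We have
$$(B_ny)_j=\Big(\sum_kh_k\cos(n-k)\theta\Big)y_j+\Big(\sum_kh_k\sin(n-k)\theta\Big)\sin\big((j-\tfrac12)\theta\big).$$
The second sum is orthogonal on $(0,\pi)$ to $\sin\theta$ times any polynomial in $\cos\theta$ of degree at most $n-m-2$. It therefore has at least $n-m-1$ distinct zeros in $(0,\pi)$. Together with $\theta=0$, they give $n-m$ eigenvectors with real eigenvalues. These are independent, because $y_j/y_1$ is a polynomial of exact degree $j-1$ in $\cos\theta$.

**Item b).** Let $T$ and $\Delta$ be the reflective matrices generated by $z+z^{-1}$ and $z-z^{-1}$. The matrix $T$ is symmetric with simple eigenvalues in $[-2,2]$, and $YT=TY$, $Y\Delta=-\Delta Y$. Symmetric convolutions preserve reflected signals, so $A_n^R=s(T)+\Delta g(T)$. If $g\equiv0$, then $B_n$ is symmetric, so assume $g\not\equiv0$.

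Let $D$ now be the $(n-1)\times n$ difference matrix. Then $2I-T=D^TD$ and $D\Delta=\Delta_0D$, where $\Delta_0=\operatorname{tridiag}(-1,0,1)$. Thus $(2I-T)\Delta$ is skew-symmetric. It follows that $(2I-T)g(T)B_n^k$ is symmetric for $k=0,1$, and hence for all $k\geq0$.

The zeros of $g$ cut $(-2,2)$ into at most $m$ intervals. Since $h$ is not overlapping, intervals carrying opposite signs of $g$ have images under $P$ with disjoint interiors. The union of all these interiors has at most $m$ components, each with a single sign. Placing a zero between consecutive components of opposite sign, we find a real polynomial $Q\neq0$ of degree at most $m-1$ such that
$$\psi(x)=(2-x)g(x)Q(P(x))\ge0\quad\text{on }[-2,2].$$
Put $H=(2I-T)g(T)Q(B_n^2)$. The matrices $B_n^2$ and $P(T)$ agree outside their first and last $m$ rows. So $H-\psi(T)$ has rank at most $2m(m-1)$.

Let $\mathcal L$ be the spectral subspace of $B_n$ for the open upper half-plane. Take a basis matrix $X$ of $\mathcal L$, with $B_nX=X\Theta$. Since $HB_n=B_n^TH$, we have $\Theta^*(X^*HX)=(X^*HX)\Theta$. The spectra of $\Theta$ and $\Theta^*$ are disjoint, so $X^*HX=0$. As $\psi(T)$ is positive semidefinite, $\mathcal L\cap\ker(H-\psi(T))$ is contained in $\ker\psi(T)$. This kernel has dimension at most $\deg\psi\le m+2m(m-1)$. Hence $N_n=2\dim\mathcal L\le8m^2$.

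**Item c).** We first count zeros along lines in the torus, and then transfer the count to $B_n$.

*Step 1: zeros along lines.* Fix a good $\lambda$ with $r\ge1$. The polynomial $\mathcal E(w)=\det(I-\operatorname{diag}(w)S)$ is nonzero and has degree at most one in each variable, so it has no repeated factor. Its singular zeros thus form an algebraic set of complex dimension at most $r-2$. This set meets the totally real torus $\mathbb T^r$ in real dimension at most $r-2$.

Let $\beta\in\mathbb R^r\setminus\{0\}$. For almost every $\varphi$, the line $\varphi+\mathbb R\beta$ misses the singular zeros. Apply Sard's theorem and the area formula to the map $(\varphi',\zeta)\mapsto\varphi'-\zeta\beta$ on $\Sigma_\lambda\times\mathbb R$, whose Jacobian is $|\nu\cdot\beta|$. We find that for almost every $\varphi$ the real zeros of $\zeta\mapsto E_\lambda(\varphi+\zeta\beta)$ are simple, and that their mean number in $[0,1]$ is
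$$(2\pi)^{-r}\int_{\Sigma_\lambda}|\nu\cdot\beta|\,d\sigma .\tag{5}$$
We write $\varrho(\lambda)$ for this number when $\beta=v=(v_1,\dots,v_r)$, and put $\varrho(\lambda)=0$ if $r=0$.

As a function of $\varphi_l$ alone, $E_\lambda=\alpha_0+\alpha_1e^{\iota\varphi_l}$, with $|\alpha_0|=|\alpha_1|$ by (3). So it always has a zero, and for almost all values of the other phases it has exactly one. Taking for $\beta$ the $l$-th coordinate vector times $2\pi$, we get
$$(2\pi)^{-r}\int_{\Sigma_\lambda}|\nu_l|\,d\sigma=\frac1{2\pi}.\tag{6}$$

At a point of $\Sigma_\lambda$ the matrix $I-W$ has corank one. If $Wu=u\ne0$, then $u^*JW=u^*J$. So the adjugate of $I-W$ is a multiple of $uu^*J$, and $\partial E_\lambda/\partial\varphi_l$ equals $J_{ll}|u_l|^2$ times a factor independent of $l$. We can therefore orient $\nu$ so that
$$g(x_l)\,\nu_l\ge0\qquad(l\le r).\tag{7}$$
By (5), (6) and (7), the function integrated with respect to $\lambda$ in (4) equals $\frac1{2\pi}\sum_lv_l-\varrho(\lambda)$. The angles $|\theta_l|$ sweep $(0,\pi)$ once for $\lambda>0$ and once for $\lambda<0$. Consequently
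$$c(h)=1-\int_{\mathbb R}\varrho(\lambda)\,d\lambda .\tag{8}$$

*Step 2: real eigenvalues.* Let $\mathcal I$ be a compact interval of good values, and let $Z_n(\lambda)$ be the number of eigenvalues of $B_n$ in $[\lambda,\lambda+1/n]$. Write $\theta=(\theta_1,\dots,\theta_r)$. Suppose that, along a subsequence, $\lambda_n\to\lambda\in\mathcal I$ and $n\theta(\lambda_n)\to\varphi$ modulo $2\pi$. By Lemma 2 and (2), the characteristic polynomial at $\lambda_n+\zeta/n$, divided by $u_n$, converges to
$$\det\mathcal M_0(\lambda)\;E_\lambda(\varphi+\zeta v),$$
locally uniformly in $\zeta\in\mathbb C$. The last factor tends to $1$ as $\operatorname{Im}\zeta\to+\infty$, so it is not identically zero. Hurwitz's theorem and compactness show that $Z_n$ is uniformly bounded on $\mathcal I$, and that it eventually vanishes if $r=0$.

Let $r\geq1$, and let $\Omega$ be the set of $(\lambda,\varphi)$ for which the zeros of $\zeta\mapsto E_\lambda(\varphi+\zeta v)$ in $[0,1]$ are simple and interior. Let $Z(\lambda,\varphi)$ be their number. The set $\Omega$ has full measure by Step 1. By (3) it is open and $Z$ is locally constant on it. A simple real zero attracts exactly one eigenvalue, which must be real because $B_n$ is real. Hence, for each compact $\Omega'\subset\Omega$ and all large $n$,
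$$Z_n(\lambda)=Z(\lambda,n\theta(\lambda))\quad\text{whenever }(\lambda,n\theta(\lambda))\in\Omega' .$$

For $k\in\mathbb Z^r\setminus\{0\}$, the analytic function $k\cdot\theta(\lambda)$ is nonconstant by Lemma 3a). By the Riemann–Lebesgue lemma, the integral of $e^{\iota nk\cdot\theta(\lambda)}$ over any subinterval tends to zero. Thus $(\lambda,n\theta(\lambda))$ equidistributes in the product of $\mathcal I$ and the torus. It follows that $\int_{\mathcal I}Z_n\to\int_{\mathcal I}\varrho$.

The number of eigenvalues in $\mathcal I$ is $n\int_{\mathcal I}Z_n+O(1)$. The limit measure in Theorem 1 has no atoms, so small neighbourhoods of the finitely many values that are not good contain an arbitrarily small proportion of the eigenvalues. Hence the proportion of real eigenvalues tends to $\int_{\mathbb R}\varrho$, and (8) gives Item c).

**Item d).** By (5), (6) and (7),
$$\varrho(\lambda)\ge\frac1{2\pi}\Big|\sum_{l\le r}\operatorname{sign}(g(x_l))\,v_l\Big| .$$
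By Lemma 3a), the right-hand side does not vanish identically on an interval where $r\ge1$. So $c(h)<1$.

Since $h$ is overlapping, there is an interval of good values with a positive channel $j$ and a negative channel $l$. The polynomial
$$\partial_j\mathcal E\,\partial_l\mathcal E-\mathcal E\,\partial_j\partial_l\mathcal E$$
does not depend on $w_j$ or $w_l$. Its value at $0$ is $S_{jl}S_{lj}$, which is nonzero by Lemma 4. Choose the other variables on $\mathbb T$ so that it is nonzero, and then choose $w_j,w_l\in\mathbb T$ so that $\mathcal E=0$. This gives a point of $\Sigma_\lambda$ with $\nu_j\nu_l\ne0$. The inner integral in (4) is therefore positive throughout the interval, and $c(h)>0$. $\bullet$

**Remark 1** (Two channels). Suppose $r=2$ and the channels have opposite signs. Then $\alpha=1/|S_{11}|<1$ by Lemma 4, and $\Sigma_\lambda$ is the graph of a Möbius map of the circle with a zero at $1/S_{11}$. The density in (4) becomes
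$$\frac1{2\pi^2}\int_0^{2\pi}\min\Big\{\frac{(1-\alpha^2)\,v_1}{1-2\alpha\cos\varphi+\alpha^2},\ v_2\Big\}\,d\varphi .$$
This local problem is the two-frequency one considered in [6].

## 5. Main results: images

For $d\ge2$ we have no determinant of fixed size, and the eigenvalue spacing $n^{-d}$ is much smaller than the scale $1/n$ used above. We therefore work with logarithmic potentials instead of individual eigenvalues.

Let $h^1$ be the array with generating function $z_1-z_1^{-1}$. Adding $th^1$ to a PSF moves mass between two neighbours of its centre and preserves its sum.

**Theorem 3.** *Let $d\ge2$.*

a) *Let $h^0$ be a two-sided, overlapping, generic one-dimensional PSF, placed on the first coordinate axis. For every $\rho>0$ there are $c_0>0$ and a neighbourhood $\mathcal U$ of $h^0$ in $\mathbb R^{(2m+1)^d}$ such that*
$$\liminf_{n\to\infty}\frac1{n^d}\int_{-\rho}^{\rho}N_n(h+th^1)\,dt\ge c_0\qquad\text{for all }h\in\mathcal U .$$

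b) *Let $m\ge2$, and let $h$ be uniformly distributed on the simplex $\{h_k\ge0,\ \sum h_k=1\}$. Then $\liminf_n n^{-d}\,\mathbb E N_n(h)>0$. Moreover $\limsup_n n^{-d}N_n(h)>0$ with positive probability.*

*The same statements hold for $N_n^{AR}$.*

**Proof:** The last assertion follows from Lemma 1.

**Item a).** Fix a good value $\lambda_0>0$ for $h^0$ with channels of both signs, and put $\mu_0=\lambda_0^2$. The symbols $r,x_l,\theta_l,v_l,S,J$ refer to $h^0$ and $\lambda_0$.

For a complex array $h$, let $G=B_n^2$ and $G_0=C_n^2$. These are the products $A_n(\check h)A_n(h)$ with reflective and with periodic BCs. Let $\hat G$ be the same product with BCs that are reflective in the first coordinate and periodic in the others. Define
$$U_n(\mu,h)=n^{1-d}\log\left|\frac{\det(G-\mu I)}{\det(G_0-\mu I)}\right| ,$$
and define $\hat U_n$ in the same way with $\hat G$ in place of $G$. We will show that on average $U_n$ drops between the real axis and a height of order $1/n$, and that only non-real eigenvalues can cause this drop.

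Let $\Pi$ project onto the pixels with some coordinate outside $(2m,n-2m]$, and $\Pi_1$ onto those whose first coordinate is outside it. Both have rank $O(n^{d-1})$. We have
$$V_1:=\hat G-G_0=\Pi_1V_1\Pi_1,\qquad V_2:=G-\hat G=\Pi V_2\Pi,\qquad \|V_1\|\le C,\quad\|V_2\|\le C\delta,$$
where $\delta$ is the size of the part of $h$ off the first axis. Here and below $h$ is near $h^0$, and the positive constants $c,C$ do not depend on $n$, $h$, $\delta$ or the parameter $\epsilon$ introduced next. Let $X$ and $X_1$ be the compressions of $(G_0-\mu I)^{-1}$ to the ranges of $\Pi$ and $\Pi_1$.

For real $(\xi,h)$ near $(\mu_0,h^0)$, we evaluate these objects in two regimes:
$$\text{(I)}\quad(\xi+\iota K/n,\ h),\ \ K\text{ large};\qquad\qquad\text{(II)}\quad(\xi,\ h+\iota\epsilon h^1),\ \ \epsilon>0\text{ small}.$$

*Step 1: the boundary in the first coordinate.* We have $\hat U_n=n^{1-d}\log|\det(I+V_1X_1)|$. The Fourier transform in the last $d-1$ coordinates splits $I+V_1X_1$ into $n^{d-1}$ blocks of order $4m$, indexed by points $z'\in\mathbb T^{d-1}$. The block of $V_1$ is a continuous function of $(h,z')$ that does not depend on $n$. The entries of the block of $X_1$ are
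$$\frac1n\sum_{z^n=1}\frac{z^k}{\Phi_h(z,z')-\mu},\qquad |k|<4m .$$

Near $(\mu_0,h^0)$, the denominator has exactly $2r$ zeros $\zeta_j$ in a fixed thin annulus around $\mathbb T$. They are simple and close to the points $e^{\pm\iota\theta_l}$. Write the summand as $\sum_ja_jz/(z-\zeta_j)$ plus a function holomorphic in the annulus. The entry then equals
$$a_0+\sum_{j=1}^{2r}\frac{a_j}{1-\zeta_j^n}+O(e^{-cn}).\tag{9}$$
The coefficients are continuous in $(\mu,h,z')$. At $h=h^0$, neither they nor the block of $V_1$ depend on $z'$.

Write the zero near $e^{\pm\iota\theta_l}$ as $e^{\iota\vartheta}$. By the implicit function theorem, $\vartheta$ is analytic in $(\mu,h)$ and real for real $(\mu,h)$. At $t=0$ we have $\partial_t\Phi_{h^0+th^1}=2(4-x^2)g(x)$. So at the base point
$$\partial_\mu\vartheta=\pm\frac{v_l}{2\lambda_0},\qquad \partial_t\vartheta=\mp\frac{v_l(4-x_l^2)g(x_l)}{\lambda_0}.$$
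In regime (I), the zeros near $e^{\iota\theta_l}$ therefore satisfy $|\zeta^n|\le e^{-cK}$, and those near $e^{-\iota\theta_l}$ satisfy $|\zeta^n|\ge e^{cK}$. In regime (II) the same holds with $n\epsilon$ in place of $K$, except that the two zeros of each positive channel exchange roles.

By (9), all blocks of $I+V_1X_1$ are uniformly close to a fixed matrix $Z_{\rm I}$ in regime (I), and to a fixed matrix $Z_{\rm II}$ in regime (II). The error tends to zero as $(\xi,h,\epsilon)\to(\mu_0,h^0,0)$, $K\to\infty$, $K/n\to0$ and $n\epsilon\to\infty$.

To compute their determinants we may use the one-dimensional arrays $h^0$ and $h^0+\iota\epsilon h^1$. Apply Lemma 2 at $\pm\lambda$, where $\lambda^2=\mu$, with the same $z_l$. Since $F(-\lambda;w)=(-1)^pF(\lambda;-w)$, we get
$$e^{\hat U_n}=\left|\frac{F(\lambda;w)\,F(\lambda;-w)}{\kappa(\lambda)\kappa(-\lambda)\prod_l(1-w_l)^2}\right|,\qquad w_l=z_l^n .$$
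In regime (I) all $w_l$ tend to $0$. In regime (II) those of the positive channels tend to $\infty$ and the others tend to $0$. Partition $S$ and $J$ according to the signs of the channels. Then (2) gives
$$|\det Z_{\rm I}|=\frac{|\det\mathcal M_0|^2}{|\kappa(\lambda_0)\kappa(-\lambda_0)|}\ne0,\qquad|\det Z_{\rm II}|=|\det S_{++}|^2\,|\det Z_{\rm I}| .$$
By Lemma 4, $S_{++}^*J_+S_{++}=J_++S_{-+}^*|J_-|S_{-+}$ with $J_+>0$ and $S_{-+}\ne0$. Hence $|\det S_{++}|>1$.

Write $\log|\det Z_{\rm I}|=\ell$ and $\log|\det Z_{\rm II}|=\ell+4\gamma$, so that $\gamma>0$. We can now fix $K$ and $\rho_0>0$ such that, for real $(\xi,h)$ within $\rho_0$ of $(\mu_0,h^0)$, for $0<\epsilon<\rho_0$ and for $n\ge n_0(\epsilon)$,
$$\hat U_n\le\ell+\gamma\ \text{ in (I)},\qquad \hat U_n\ge\ell+3\gamma\ \text{ in (II)},\qquad\|(I+V_1X_1)^{-1}\|\le C\ \text{ in both}.\tag{10}$$

After decreasing $\rho_0$, we also have, for complex $t$ with $|t|\le\rho_0$ and $\operatorname{Im}t>0$,
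$$\|X\|\le C/\operatorname{Im}t\qquad\text{at }(\xi,h+th^1).\tag{11}$$
Indeed, $G_0$ is normal, and for $z\in\mathbb T^d$ the function $\Phi_{h+th^1}(z)-\xi$ is a real quadratic in $t$. If $z_1$ is near one of the points $e^{\pm\iota\theta_l}$, its linear coefficient is bounded away from zero, so its imaginary part has modulus at least $c\operatorname{Im}t$. For the other $z$, the function itself is bounded away from zero.

*Step 2: the rest of the boundary.* The resolvent identity gives
$$U_n-\hat U_n=n^{1-d}\log|\det(I+V_2\hat X)|,\qquad \hat X=X-X\mathcal TX,$$
where $\mathcal T=(I+V_1X_1)^{-1}V_1$ is bounded by (10). In regime (II), (11) yields $\|V_2\hat X\|\le C\delta/\epsilon^2$. When this is at most $1/2$, we obtain
$$U_n(\xi,h+\iota\epsilon h^1)\ge\ell+3\gamma-C\delta/\epsilon^2 .\tag{12}$$

In regime (I) we have no uniform bound on $X$. We average in $\xi$ instead, as in the classical proof of Kolmogorov's inequality for conjugate functions. By (1),
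$$\sigma_{3j-2}(V_2\hat X)\le\tau^2\big(1+\sigma_j(X)^2\big),\qquad\tau=C\sqrt\delta .$$
Using (1) again,
$$U_n-\hat U_n\le C\tau^2+3n^{1-d}\log\det(I+\tau^2X^*X).$$
For real $h$ the matrix $G_0$ is Hermitian, so $\operatorname{Im}X\ge0$ when $\operatorname{Im}\mu>0$. Therefore
$$(I-\iota\tau X)^*(I-\iota\tau X)=I+2\tau\operatorname{Im}X+\tau^2X^*X\ge I+\tau^2X^*X .$$
Thus $\log|\det(I-\iota\tau X)|$ dominates $\frac12\log\det(I+\tau^2X^*X)\geq0$, and it is a bounded harmonic function of $\mu$ in $\operatorname{Im}\mu\ge K/n$. At $\mu_0+\iota(1+K/n)$ we have $\|X\|\le1$, so its value there is at most $\tau\operatorname{rank}\Pi$. That value is its Poisson integral over the line $\operatorname{Im}\mu=K/n$.

Fix a smooth probability density $\chi$ supported within $\rho_0$ of $\mu_0$. It is bounded by a multiple of the Poisson kernel, so
$$\int\chi(\xi)\,U_n(\xi+\iota K/n,h)\,d\xi\le\ell+\gamma+C\sqrt\delta .\tag{13}$$

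*Step 3: return to real PSFs.* It suffices to treat small $\rho\le\rho_0$. We may then assume that $h+th^1$ stays within $\rho_0$ of $h^0$ for $-\rho\le t\le\rho$. Take $\epsilon<\rho/2$.

By (11), $t\mapsto n^{d-1}U_n(\xi,h+th^1)$ is the logarithm of the modulus of a rational function with no poles in the half-disc $|t|<\rho$, $\operatorname{Im}t>0$. So its value at $\iota\epsilon$ is at most its boundary integral against harmonic measure. Zeros and poles on the boundary are harmless, since for a boundary point $t_0$ harmonic measure reproduces $\log|t-t_0|$.

On the arc, harmonic measure has density at most $C\epsilon$, and $U_n\le C\log(C/\operatorname{Im}t)$ by (11). The arc therefore contributes at most $C\epsilon$ to the integral of $U_n$. On the diameter, the density $\omega$ satisfies $\omega\le1/(\pi\epsilon)$ and $\int\omega=1-O(\epsilon)$. Combining this with (12) and (13), we get
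$$\int_{-\rho}^\rho\omega(t)\int\chi(\xi)\Big[U_n(\xi,h+th^1)-U_n(\xi+\iota K/n,h+th^1)\Big]d\xi\,dt\ \ge\ 2\gamma-C\Big(\epsilon+\frac\delta{\epsilon^2}+\sqrt\delta\Big).\tag{14}$$
Choose first $\epsilon$ and then $\mathcal U$ so small that (12) applies and the right-hand side is at least $\gamma$.

*Step 4: counting.* The function $\Psi(a,b)=\int\chi(\xi)\log|\xi-a-\iota b|\,d\xi$ is even in $b$, and $\partial_b\Psi(a,0^+)=\pi\chi(a)$. For $b\ne0$ we have $\partial_b^2\Psi=-\partial_a^2\Psi$, which is bounded on bounded sets. Hence, with $\eta=K/n$,
$$\tfrac12\big[\Psi(a,b-\eta)+\Psi(a,b+\eta)\big]-\Psi(a,b)=\pi\chi(a)\max\{\eta-|b|,0\}+O(\eta^2).$$

For a real PSF, let $a_j+\iota b_j$ be the eigenvalues of $G$, and $a_j^0$ those of $G_0$. Both spectra are invariant under conjugation. Summing the last formula over them gives
$$\begin{aligned}
n^{d-1}\int\chi(\xi)\big[U_n(\xi)-U_n(\xi+\iota\eta)\big]d\xi={}&\pi\sum_j\chi(a_j)\min\{\eta,|b_j|\}\\
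&+\pi\eta\sum_j\big(\chi(a_j^0)-\chi(a_j)\big)+O(n^d\eta^2).
\end{aligned}$$
The second sum is $o(n^d)$ by Theorem 1, and it is $O(n^d)$ uniformly in the PSF. The first sum has at most $N_n$ nonzero terms, since $G=B_n^2$. Inserting this in (14) and using dominated convergence in $t$, we find
$$\gamma\le\frac{K\max\chi}{\epsilon}\cdot\frac1{n^d}\int_{-\rho}^\rho N_n(h+th^1)\,dt+o(1).$$
This proves Item a).

**Item b).** Let $h^0$ have the entries $1/4$ at the positions $-1,0,1,2$ of the first axis. It satisfies the assumptions of Item a), by Example 1 below. Take $\rho=1/8$, and let $\mathcal U'$ be the set of those $h\in\mathcal U$ in the simplex whose entries at the positions $\pm1$ of the first axis exceed $1/8$. This set has positive probability, and its translates by $th^1$, $|t|\le\rho$, lie in the simplex. Therefore
$$\mathbb EN_n\ge\frac1{2\rho}\int_{\mathcal U'}\int_{-\rho}^\rho N_n(h+th^1)\,dt\,d\mathbb P(h).$$
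Fatou's lemma gives the first claim. The second follows from the reverse Fatou lemma, since $N_n/n^d\le1$. $\bullet$

## 6. Examples

**Example 1** (Uniform motion blur). Let $h_k=1/L$ for $-q\le k\le p$, where $p,q\ge0$ and $L=p+q+1$. Then
$$f(e^{\iota\theta})=e^{\iota(q-p)\theta/2}\,\frac{\sin(L\theta/2)}{L\sin(\theta/2)} .$$
If $pq=0$ the PSF is one-sided, and if $p=q$ it is symmetric. In both cases $N_n$ is bounded.

For $p,q\ge1$ the PSF is generic. Indeed $f(1)=1$, $P(-2)<P(2)=1$ and $P'(2)>0$. A multiple root $x\ne\pm2$ of $P-1$ would give a complex $\theta$ with
$$\sin(L\theta/2)=\pm L\sin(\theta/2),\qquad\cos(L\theta/2)=\pm\cos(\theta/2).$$
Squaring and adding yields $\sin(\theta/2)=0$, a contradiction.

If moreover $p\ne q$, then $\sin(\pi(q-p)/L)\ne0$. So $\operatorname{Im}f$ changes sign at the zero $\theta=2\pi/L$ of $f$, and $h$ is overlapping. Thus $N_n\sim c(h)n$ with $0<c(h)<1$. The smallest instance is the average of four neighbouring samples.

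**Example 2** (Separable images). Let $h$ be as in Theorem 2c), and let $h'\neq0$ be a symmetric one-dimensional PSF. Then $B_n(h\otimes h')=B_n(h)\otimes B_n(h')$. The second factor is symmetric and has at most $m$ zero eigenvalues. So for this two-dimensional PSF the proportion of non-real eigenvalues converges to $c(h)$, with no averaging.

**Example 3** (Genericity cannot be dropped). Let $h$ have positive entries at $-2,0,2$ and zeros elsewhere, with $h_2\ne h_{-2}$. It is overlapping, since $f(e^{\iota(\pi-\theta)})=\overline{f(e^{\iota\theta})}$. It is not generic, since $P(2)=P(-2)$.

For even $n$, the signals $y_{2j-1}+y_{2j}$ and $(-1)^j(y_{2j-1}-y_{2j})$ satisfy reflective BCs. In these variables $B_n$ splits, up to signs, into two flipped matrices with three-point PSFs. For these $g$ is constant, so Theorem 2b) shows that $N_n$ is bounded along even $n$.

## 7. Conclusions

Flipping moves almost all eigenvalues close to the real line, but it can leave a fixed proportion of them off it. For generic finitely supported one-dimensional PSFs we determined when this happens and computed the proportion, which is the same for reflective and anti-reflective BCs. For images we showed that the phenomenon persists on average over the PSF.

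The following questions remain open:

- whether the bound in Theorem 3a) holds without the average in $t$;
- whether $N_n/n^2$ converges for a typical two-dimensional PSF, and whether the limit can be $1$;
- the behaviour of $N_n$ for overlapping two-sided PSFs that are not generic;
- the supremum of $c(h)$ over nonnegative PSFs.
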